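\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,mdframed}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{game}[theorem]{Game}
\newtheorem{strategy}[theorem]{Strategy}
\surroundwithmdframed{game}
\surroundwithmdframed{strategy}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The value of the bandit game:\\ Hoeffding's bound as the minimax tail of regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

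\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic value of the adversarial $K$-armed bandit game at every confidence level.
Over $T$ rounds against an oblivious nature with losses in $[0,1]$, the smallest achievable worst-case probability that regret exceeds $x\sqrt{KT}$ tends to $e^{-2x^2}$ as $K\to\infty$, uniformly over $T\ge K\,\mathrm{polylog}\,K$.
Equivalently, the minimax regret at confidence $1-\delta$ is $(1+o(1))\sqrt{KT\log(1/\delta)/2}$, which is Hoeffding's bound for $KT$ coin flips.
Independent Bernoulli losses already force this value, so arbitrary loss sequences cost nothing more, even in the leading constant.
The optimal strategy runs many short sequential tests whose stopping levels are hidden from nature.
On every loss sequence its regret is asymptotically dominated by a constant plus an exponential random variable.
The same strategy achieves expected regret at most $(1+o(1))\sqrt{KT/2}$, half the best previous bound, and we show that no strategy guarantees less than $(\tfrac12-o(1))\sqrt{KT}$.
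\end{abstract}

\section{Introduction}
\label{sec:intro}

We show that a classical concentration inequality is the limiting value of the adversarial bandit game.
With full information the minimax regret has long been known together with its constant, $\sqrt{T\log(K)/2}$ \cite{cfhhsw}.
With bandit feedback the order $\sqrt{KT}$ is known \cite{auer,audibert}, but the constants in the standard upper and lower bounds are far apart.

Balsubramani \cite{balsubramani} treats regret and concentration as two readings of one game. That paper singles out exact values, including the value under bandit feedback, as the main quantities left open.
We take up this question for the classical bandit protocol. Bounded losses replace that paper's cumulant budget, nature is oblivious, and the learner may use any strategy.

\subsection{The game and the central identity}

\begin{game}[The bandit game at level $x$]
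\label{game:main}
Fix $K\ge2$ arms, a horizon $T$, and a level $x>0$.
\begin{enumerate}[leftmargin=1.6em,topsep=2pt,itemsep=1pt]
\item Nature, knowing the learner's strategy but not its random bits, fixes $c_1,\dots,c_T\in[0,1]^K$.
\item In each round $t$ the learner picks an arm $A_t\in[K]$ and observes only $c_t(A_t)$.
\end{enumerate}
Nature's payoff is $\Pr[\Reg_T>x\sqrt{KT}]$, where $\Reg_T:=\sum_t c_t(A_t)-\min_a\sum_t c_t(a)$.
The value $\Val_{K,T}(x)$ is the infimum over strategies of the supremum over loss sequences.
\end{game}

The learner will maintain a \emph{reference mixture} $p_t$ over the arms and make small departures from it.
As in \cite{balsubramani}, write $z_t(a):=\inner{p_t}{c_t}-c_t(a)$ for the centered score.
For a best arm $a^*$,
\begin{equation}\label{eq:identity}
\Reg_T=\sum_{t=1}^T z_t(a^*)-\Pi_T,
\qquad
\Pi_T:=\sum_{t=1}^T\bigl(\inner{p_t}{c_t}-c_t(A_t)\bigr).
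\end{equation}
The first term is the best arm's gain over the reference. The second, the \emph{surplus}, is the learner's own gain over it.

Our strategy spends $\alpha\sqrt{KT}$ of surplus on starting tests of random arms.
It keeps the number of running tests bounded by charging them a common \emph{levy}, which is returned to the surplus.
The best arm can outrun this levy only by an exponentially distributed amount, of mean $\sqrt{KT}/(8\alpha)$, before a test detects it and the reference begins to follow it.
The levy enters both terms of \eqref{eq:identity} and cancels.

\subsection{Main results}

Put $\Lambda:=\lfloor\min\{K,T/K\}^{1/100}\rfloor$.
Call $(K,T)$ \emph{admissible} if $\Lambda\ge\max\{\Lambda_0,5\log K\}$, where $\Lambda_0$ is a sufficiently large absolute constant.
For large $K$, every $T\ge K(\log K)^{101}$ is admissible. There is no upper limit on $T$.
The letter $C$ denotes absolute constants.

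\begin{theorem}[Value of the game]
\label{thm:value}
For admissible $(K,T)$ and $0<x\le\sqrt\Lambda/3$,
\[
\bigl|\log\Val_{K,T}(x)+2x^2\bigr|\le C(1+x)/\Lambda .
\]
In particular, fix $\delta\in(0,1)$ and let $K\to\infty$ through admissible pairs.
The least regret that can be guaranteed with probability $1-\delta$ on every loss sequence is
\[
(1+o(1))\sqrt{\tfrac12KT\log(1/\delta)}.
\]
\end{theorem}

The lower bound is a short change of measure on i.i.d.\ Bernoulli losses.
The new content is the upper bound, which holds for every sequence and controls the whole upper tail.

\begin{theorem}[Shifted-exponential regret]
\label{thm:upper}
For admissible $(K,T)$ and $\alpha\in(0,\Lambda]$, Strategy~\ref{str:search} satisfies, on every loss sequence and for all $y\ge0$,
\begin{align}
\Pr\Bigl[\Reg_T>\bigl(\alpha+y+C/\Lambda\bigr)\sqrt{KT}\Bigr]&\le e^{1/\Lambda}e^{-8\alpha y}+e^{-\Lambda/2},\label{eq:tail}\\
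\E\,\Reg_T&\le\Bigl(\alpha+\frac{e^{1/\Lambda}}{8\alpha}+\frac C\Lambda\Bigr)\sqrt{KT}.\label{eq:mean}
\end{align}
\end{theorem}

At level $x$ the exponent in \eqref{eq:tail} is asymptotically $8\alpha(x-\alpha)$, and $\alpha=x/2$ makes it $2x^2$.
The choice $\alpha=1/\sqrt8$ instead minimizes the bound on the mean.

\begin{corollary}[Expected regret]
\label{cor:mean}
As $K\to\infty$ through admissible pairs, the minimax expected regret against an oblivious nature lies between $(\tfrac12-o(1))\sqrt{KT}$ and $(\tfrac1{\sqrt2}+o(1))\sqrt{KT}$.
\end{corollary}

The best previous upper bound we know of is $\sqrt{2KT}$ \cite{lattimore,zimmert}.
We do not determine the exact constant for expected regret.

\section{Scales, coordinates, and two deviation bounds}
\label{sec:scales}

Regret is measured in the unit $u:=\sqrt{KT}$. One arm's share of it is $s:=u/K=\sqrt{T/K}$.
Admissibility gives $K\ge\Lambda^{100}$, $s\ge\Lambda^{50}$ and $e^{-\Lambda}\le K^{-5}$.
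The strategy uses the following parameters. Their exponents only separate the scales and are not optimized.

\begin{center}
\begin{tabular}{@{}ll@{\qquad}ll@{}}
\toprule
$B=\Lambda^{36}$ & number of blocks & $g_0=\Lambda^2u$ & initial tolerance\\
$\kappa=\Lambda^{-3}$ & calibration probability & $H=\Lambda^9s$ & promotion height\\
$q=\Lambda^{10}/K$ & sampling rate of one test & $W=\Lambda^{-5}s$ & entry window\\
$N=(1-5\kappa)/q$ & target number of tests & $\Delta=\Lambda^{-27}s$ & levy grid step\\
$\pi=8\alpha\Lambda^{-15}$ & draft probability & $\gamma=\kappa\Delta/q$ & levy accuracy\\
\bottomrule
\end{tabular}
\end{center}

The horizon is cut into $B$ consecutive \emph{blocks}, each of at most $2T/B$ rounds.
For an interval $I$ of rounds, $G_a(I):=\sum_{t\in I}z_t(a)$ is the \emph{gain} of arm $a$ on $I$.

We use two standard inequalities for a martingale $(S_t)$ with $S_0=0$.
If it has at most $n$ nonzero increments, at predictable times and each at most $b$ in absolute value, the Azuma--Hoeffding inequality \cite{hoeffding} gives
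\begin{equation}\label{eq:azuma}
\Pr\bigl[\max_t|S_t|>b\sqrt{2\lambda n}\bigr]\le2e^{-\lambda}.
\end{equation}
If its increments are at most $2$ in absolute value and its conditional variances sum to at most $v$, Freedman's inequality \cite{freedman} bounds $\Pr[\max_t|S_t|>y]$ by $2\exp(-y^2/(2v+4y/3))$. Hence
\begin{equation}\label{eq:freedman}
\Pr\bigl[\max_t|S_t|>3r\sqrt{\lambda v}\bigr]\le2e^{-3r\lambda/2}
\qquad(0<\lambda\le v,\ r\ge1).
\end{equation}

\section{The reference mixture}
\label{sec:reference}

The reference has three tasks. It identifies arms that have fallen too far behind to matter, it prevents the others from gaining abruptly, and it closely follows any arm the tests detect.
All three together cost only $O(u/\Lambda)$.

\subsection{Audits and bets}

An \emph{audit} $(a,g,\lambda)$ has an arm $a$, a tolerance $g\le T/2$, and a confidence parameter $\lambda$.
While it is open, each round is one of its \emph{vote rounds} with probability $\mu:=\lambda T/g^2$.
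In a vote round the learner tosses a fair coin.
On heads it plays $A_t\sim p_t$ and records the vote $\xi_t=2c_t(A_t)-1$.
On tails it plays $a$ and records $\xi_t=1-2c_t(a)$.
In all other rounds the audit's vote is $0$.
Thus $|\xi_t|\le1$, and its conditional mean given the past is $\mu z_t(a)$.

The audit closes at the end of the first round in which its votes sum to $-35\mu g$ or less.
Its successor $(a,4g,2\lambda)$ then opens, provided $4g\le T/2$.
An audit and its successors form a \emph{chain}.

Every arm starts with an \emph{initial audit} $(a,g_0,\Lambda)$. The arm is \emph{eligible} in a round if that audit is open at the start of the round.
Between blocks, the search of Section~\ref{sec:search} may start further chains with an audit $(a,u/\Lambda,\Lambda)$. It does so fewer than $K\Lambda^{-6}$ times.

Every audit carries a \emph{bet} with rate $\beta=g/T$.
Each initial audit carries a second, fast bet with rate $\beta=g_0\sqrt B/T$.
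All these rates are at most $1/2$.
A bet's weight starts at $e^{-\lambda}$, is updated by
\[
w\leftarrow\max\{e^{-\lambda},\,w(1+\beta\xi_t)\},
\]
and is frozen when its audit closes.
The reference mixture is
\begin{equation}\label{eq:reference}
p_t(a)\ \propto\sum_{\text{open bets on }a}\beta\mu w,
\end{equation}
and is uniform if no bet is open.
Since $\inner{p_t}{z_t}=0$, the multiplicative updates leave the total weight unchanged in expectation, whatever the losses.

\subsection{What the reference guarantees}

\begin{proposition}[Reference guarantees]
\label{prop:reference}
The vote probabilities always sum to at most $2\kappa$, and the sum of all votes is always at least $-Cu/\Lambda$.
With probability at least $1-K^2e^{-\Lambda}$, all of the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If an audit $(a,g,\lambda)$ has first round $t_0$, then $G_a([t_0,t])\le8g$ for all $t\in[t_0,T]$. If it closes, then $G_a([t_0,T])\le0$.
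\item If $a$ is eligible in round $t$, then $G_a([1,t])\ge-39g_0$.
\item If $I$ lies within a block and $a$ is eligible throughout $I$, then $G_a(I)\le20g_0/\sqrt B$.
\end{enumerate}
Moreover, for each $m\in\{1,2,4,\dots\}$, with probability at least $1-K^2e^{-m\Lambda}$:
\begin{enumerate}[label=(\alph*),start=4]
\item $G_a([1,t])\le16m^2g_0$ for all $a$ and $t$, and $G_a([1,t])\ge-39mg_0$ if $a$ is eligible in round $t$.
\end{enumerate}
\end{proposition}

By (a), an arm that loses eligibility finishes with no gain over the reference, so the search may ignore it.
Part (d) is needed only for the bound on expected regret.

\section{The search: stakes, the levy, and promotion}
\label{sec:search}

\subsection{The strategy}

A test of arm $a$ is represented by a \emph{stake} $h(a)\ge0$, which moves with the arm's estimated gain.
The test ends if the stake falls to $0$, and the arm is promoted if the stake reaches $H$.
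New tests are drawn from a small random draft of arms, whose \emph{drawups} $D(a)$ record how far they have risen from their lowest point in the block.

\begin{strategy}[Search with hidden levels]
\label{str:search}
Start with all stakes zero. In each block:
\begin{enumerate}[leftmargin=1.6em,topsep=2pt,itemsep=2pt]
\item \emph{Draft.} Draft each arm independently with probability $\pi$, and set all $D(a)=0$.
If more than $(\pi+\Lambda^{-16})K$ arms are drafted, or more than $N+\kappa/q$ stakes are positive, the search \emph{overflows} and stops.

\item \emph{Play.} In round $t$, let $d_t(a)$ indicate that $a$ is drafted and eligible, and put
\[
e_t(a):=\1\{h(a)>0\}+d_t(a)\bigl(1+D(a)/W\bigr)\in\{0\}\cup[1,3].
\]
Choose one of the following mutually exclusive options:
\begin{itemize}[topsep=1pt,itemsep=0pt]
\item for each open audit, a vote round, with probability $\mu$;
\item a \emph{calibration} round, playing $A_t\sim p_t$, with probability $\kappa$;
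\item for each arm with $e_t(a)>0$, a \emph{recorded} pull with probability $q$ and an \emph{unrecorded} pull with probability $q(e_t(a)-1)$;
\item an \emph{idle} round, playing $A_t\sim p_t$, with the remaining probability.
\end{itemize}
For each arm with $e_t(a)>0$ form
\[
X_t(a):=\bigl(\tfrac12-c_t(a)\bigr)\1\{\text{recorded pull of }a\}
+\tfrac q\kappa\bigl(c_t(A_t)-\tfrac12\bigr)\1\{\text{calibration}\}.
\]
If $h(a)>0$, replace it by $(h(a)+X_t(a))_+$.
If $d_t(a)=1$, replace $D(a)$ by $D(a)+X_t(a)$ clipped to $[0,W]$.

\item \emph{Entry.} At the end of the block, for each drafted arm draw an independent $U$ uniform on $[0,W]$ and set $h(a)\leftarrow\max\{h(a),D(a)-U\}$.

\item \emph{Promotion.} Every arm with $h(a)\ge H$ is promoted, and its stake is reset to $0$.
If the total number of promotions is now at least $K\Lambda^{-6}$, the search stops.
Otherwise open an audit $(a,u/\Lambda,\Lambda)$ for each arm just promoted.

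\item \emph{Levy.} Put $F(v):=Nv+\sum_a(h(a)-v)_+$.
Draw $v\in\{0,\Delta,\dots,H\}$ with probability proportional to $e^{-\Lambda F(v)/\gamma}$.
The block's levy is $\ell:=v+\Delta$. Replace every stake by $(h(a)-\ell)_+$.
\end{enumerate}
Once the search stops, all $h$, $d_t$ and $e_t$ are zero for good. Vote, calibration and idle rounds continue.
\end{strategy}

The probabilities in step 2 are feasible.
Votes take at most $2\kappa$, calibration takes $\kappa$, stakes take at most $1-4\kappa$, and drafted arms take at most $18\Lambda^{-4}\le\kappa/2$.
The idle probability is therefore at least $\kappa/2\ge3q$.
Given the past,
\begin{equation}\label{eq:moments}
|X_t(a)|\le\tfrac12,\qquad \E X_t(a)=qz_t(a),\qquad \E X_t(a)^2\le\tfrac q4\bigl(1+\tfrac q\kappa\bigr).
\end{equation}
The factor $1/4$ here is the source of Hoeffding's constant.

\subsection{The ledger of the search}

Let $L$ be the sum of all levies and $M$ the number of promotions.

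\begin{proposition}[Ledger]
\label{prop:ledger}
With probability at least $1-2K^2e^{-\Lambda}$, the search never overflows and
\[
\Pi_T\ \ge\ NL+HM-\alpha u-Cu/\Lambda .
\]
\end{proposition}

A drafted arm is handed at most $D^2/(2W)$ in expected stake.
Its additional pulls, at rate $qD/W$, earn this back up to a quadratic-variation term.
That term totals about $\alpha u$ and is the only cost of leading order.

\subsection{The promotion law}

For the analysis we define $X_t(a^*)$ in every round.
When $e_t(a^*)=0$, mark a part of the idle probability of size $q$ as a \emph{phantom} pull of $a^*$, and treat it as a recorded pull in the formula for $X_t(a^*)$.
The play is unchanged, and \eqref{eq:moments} now holds for $a^*$ in all rounds.

The \emph{path} of $a^*$ starts at $0$, moves by $X_t(a^*)$ in round $t$, and drops by the levy after each block.
Let $Y_k$ be its height at the end of block $k$, before the levy, with $Y_0=0$.
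Call a block \emph{regular} if the search runs in it, $a^*$ is eligible throughout it, and the path rises by at most $W$ over every interval within it.
Let $\sigma$ be the first block in which $a^*$ is promoted, with $\sigma=\infty$ if there is none.

\begin{proposition}[Promotion law]
\label{prop:promotion}
For every $y\ge0$, the probability that some $k<\sigma$ has blocks $1,\dots,k$ all regular and $Y_k\ge H+quy$ is at most $e^{1/\Lambda}e^{-8\alpha y}$.
\end{proposition}

However the path oscillates on its way up, it crosses each level below its final height for a last time.
The entry step plants stopping levels at a constant density, and one planted on a last crossing is never hit again.
This needs no stationarity. It does need the path to be nearly independent of the planted levels, which is the reason for drawing the levy from a Gibbs law.

\section{Nature's side: one hidden arm}
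\label{sec:nature}

Nature hides one slightly better Bernoulli arm among the others.

\begin{proposition}[Lower bounds]
\label{prop:lower}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For admissible $(K,T)$ and $0<x\le\sqrt\Lambda/3$, we have $\Val_{K,T}(x)\ge\exp(-2x^2-C/\Lambda)$.
\item As $K,T/K\to\infty$, every strategy has $\E\,\Reg_T\ge(\tfrac12-o(1))u$ on some sequence.
\item Fix $\alpha,x>0$ and let $K,T/K\to\infty$. A strategy with $\E\,\Reg_T\le\alpha u$ on all sequences has $\Pr[\Reg_T>xu]\ge e^{-8\alpha x}-o(1)$ on some sequence.
\end{enumerate}
\end{proposition}

By (c), a strategy with expected regret $O(u)$ cannot have the tail $e^{-2x^2}$ at all levels at once.
Together with Theorem~\ref{thm:upper}, it also identifies the best tail exponent at mean regret $\alpha u$ as $(8+o(1))\alpha x$ when $1\ll\alpha\ll x$.

\section{Related work}
\label{sec:related}

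The adversarial bandit problem and the lower bound $\frac1{20}\sqrt{KT}$ are due to Auer, Cesa-Bianchi, Freund and Schapire \cite{auer}.
Audibert and Bubeck \cite{audibert} removed the factor $\sqrt{\log K}$ from the upper bound, both in expectation and at fixed confidence against an oblivious nature.
Lattimore and Szepesv\'ari \cite{lattimore} proved the bound $\sqrt{2KT}$.
Zimmert and Lattimore \cite{zimmert} attained it efficiently up to an additive $O(K)$, using the centering at $1/2$ that also appears in $X_t$.
Abernethy and Warmuth \cite{abernethy} raised the question of minimax play under bandit feedback.

For tails, Exp3.P and Exp3-IX give order $\sqrt{KT\log(K/\delta)}$, even against an adaptive nature \cite{auer,neu}.
The closest earlier work on nature's side is by Gerchinovitz and Lattimore \cite{gerchinovitz}. They proved a lower bound of order $\sqrt{KT\log(1/\delta)}$, and the tradeoff of Proposition~\ref{prop:lower}(c) up to constants.
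Our lower bounds use the data-processing method of \cite{garivier}.
Obliviousness is essential to Theorem~\ref{thm:value}, since an adaptive nature can force realized regret of order $\sqrt{KT\log K}$ with constant probability \cite{bacchiocchi}.

Several ingredients of the strategy come from elsewhere.
Abandoning a sequence when its score returns to zero is Page's CUSUM rule \cite{page}, which is optimal for searching among i.i.d.\ sequences \cite{lai}.
The bets are Prod updates with several rates \cite{prod,gaillard}.
Sampling discarded arms at decreasing rates appears in \cite{slivkins}.
The levy is an instance of the exponential mechanism \cite{mcsherry}, used to limit dependence as in adaptive data analysis \cite{dwork}.
Recent work on switching regret exploits obliviousness through randomized exploration financed by its own gains \cite{qian,zhang}.
The centered coordinates and the ledger viewpoint follow \cite{balsubramani}.
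What is added here is an entry rule and an accounting under which sequential search keeps its full i.i.d.\ efficiency on arbitrary sequences.

\section{Discussion}
\label{sec:discussion}

At each confidence level, and to leading order, an oblivious nature can do no better than hide one biased coin.
The two sides of the game meet in the identity $2x^2=\max_\alpha8\alpha(x-\alpha)$.
Its left side is the information available per arm. Its right side is the detection exponent bought by a search budget $\alpha$.

Expected regret remains open within a factor $\sqrt2$.
Our strategy keeps paying for the search after promoting the best arm, whereas the instances of Proposition~\ref{prop:lower}(b) let the learner stop.
The value for fixed $K$, and for $T/K$ below a power of $\log K$, is also open.
Finally, the scale separations in Section~\ref{sec:scales} are very large. The strategy identifies a limit and is not proposed for practical use.

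\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{sec:reference}}

\begin{proof}[Proof of Proposition~\ref{prop:reference}]
\emph{Deterministic bounds.}
Along a chain, $\mu$ shrinks by a factor $8$ and $\mu g=\lambda T/g$ by a factor $2$.
An initial chain starts with $\mu=\kappa/K$. Each of the fewer than $K\Lambda^{-6}$ other chains starts with $\mu=\Lambda^3/K$.
So the vote probabilities sum to at most $2\kappa$.
Since $\mu g\ge1$, an audit's votes always sum to at least $-36\mu g$.
Summing over audits gives at least $-72(\Lambda^{-1}+\Lambda^{-4})u$.

\emph{The total weight.}
Let $\Phi_t$ be the total weight of all bets created by time $t$.
The multiplicative updates change it in conditional mean by $\sum\beta\mu w\,z_t(a)$, summed over open bets, which is zero by \eqref{eq:reference}.
So $\Phi$ is a nonnegative submartingale, and $\E\Phi_T$ is the expected weight added by creating bets and by raising weights to their floors.

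Raising a weight from $w'$ to $e^{-\lambda}$ adds at most $e^{-\lambda}\log(e^{-\lambda}/w')$.
Just after its last raise a bet has its initial weight, so these logarithms sum to $-\sum\log(1+\beta\xi_t)$, taken up to that raise.
As $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, this is at most $36\beta\mu g+\beta^2n$, where $n$ is the number of the audit's vote rounds.
One bet therefore adds at most
\[
e^{-\lambda}(1+36\beta\mu g+\beta^2\mu T)\le38\lambda Be^{-\lambda}
\]
in expectation.
There are at most $2K$ chains, and $\lambda$ runs through $\Lambda,2\Lambda,\dots$ along each.
Hence $\E\Phi_T\le CKB\Lambda e^{-\Lambda}\le1$.

Fix $m=2^j$, and give each audit the factor $r:=\max\{1,m\Lambda/\lambda\}$.
By Doob's inequality, $\max_t\Phi_t\le e^{m\Lambda}$ except with probability $e^{-m\Lambda}$.
On this event each weight stays in $[e^{-\lambda},e^{m\Lambda}]$, so $\sum_{t\in I}\log(1+\beta\xi_t)\le2r\lambda$ for every interval $I$ in the life of its audit.
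Thus
\begin{equation}\label{eq:bet}
\sum_{t\in I}\xi_t\le\frac{2r\lambda}\beta+\beta\,n(I),
\end{equation}
where $n(I)$ counts the audit's vote rounds in $I$.

\emph{One audit.}
Starting from the audit's opening, apply \eqref{eq:freedman} to $\sum(\xi_t-\mu z_t(a))$ and to the centered count of vote rounds.
Take $v=\mu T\ge\lambda$, so that $\sqrt{\lambda v}=\mu g$.
Each of the two martingales stays within $3r\mu g$, except with probability $2e^{-3r\lambda/2}\le2e^{-m\Lambda}e^{-\lambda/2}$.
Over all audits these probabilities sum to at most $8Ke^{-m\Lambda}$.

Outside these events $n\le\mu T+3r\mu g\le3r\mu T$.
Then \eqref{eq:bet} with $\beta=g/T$ bounds the vote sum by $5r\mu g$.
So throughout the audit's life,
\begin{equation}\label{eq:life}
-(36+3r)g\le G_a([t_0,t])\le8rg .
\end{equation}
This proves (b) and the lower bound in (d).

\emph{One chain.}
Suppose an audit has $r=1$. Its successors then do too.
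If it closes, the gain over its life is at most $-35g+3g=-32g$.
The gain from then until any later time is at most $32g$. This holds by backward induction along the chain if there is a successor, and because $T<8g$ if there is none.
This proves the conclusions of (a) for audits with $r=1$, which for $m=1$ is all of them.

For general $m=2^j$, the $i$th successor of an initial audit has tolerance $4^ig_0$ and $r=\max\{1,2^{j-i}\}$.
Using \eqref{eq:life} for $i<j$,
\[
G_a([1,t])\le\sum_{i<j}8\cdot2^{j-i}4^ig_0+8\cdot4^jg_0\le16m^2g_0 .
\]
The term $8\cdot4^jg_0$ also covers a chain that ends before its $j$th successor, since it then exceeds $T$.
This completes (d).

\emph{One block.}
Take $m=1$.
For each initial audit and each block, apply \eqref{eq:freedman} to the same two martingales from the start of the block, with $v=2\mu T/B\ge\Lambda$.
Except with total probability $4KBe^{-\Lambda}$, they stay within $3\sqrt{\Lambda v}\le5\mu g_0/\sqrt B$.
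Then each block holds at most $4v$ of the audit's vote rounds, and \eqref{eq:bet} for the fast bet gives $\sum_I\xi_t\le10\mu g_0/\sqrt B$.
The vote martingale changes by at most $10\mu g_0/\sqrt B$ over $I$, and (c) follows.
Finally, $1+8K+4KB\le K^2$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:search}}

\begin{proof}[Proof of Proposition~\ref{prop:ledger}]
\emph{No overflow.}
By Hoeffding's inequality, a draft is too large with probability at most $\exp(-2K\Lambda^{-32})\le e^{-\Lambda}$.
Each levy satisfies
\begin{equation}\label{eq:levy}
F(v)\le\min_{v'\in\{0,\Delta,\dots,H\}}F(v')+\gamma
\end{equation}
except with probability $(H/\Delta+1)e^{-\Lambda}$.
Over all blocks these failures have probability at most $Ke^{-\Lambda}$.

Suppose \eqref{eq:levy} holds and $n$ stakes survive the levy.
If $v=H$, then $n=0$.
Otherwise
\[
n\Delta\le\sum_a\bigl[(h(a)-v)_+-(h(a)-v-\Delta)_+\bigr]=F(v)-F(v+\Delta)+N\Delta\le\gamma+N\Delta .
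\]
So $n\le N+\kappa/q$, and the search does not overflow.

\emph{Decomposition.}
Let $h_t$ and $D_t$ be the values entering round $t$. Define $\Pi^{\rm noise}$ by
\begin{equation}\label{eq:split}
\Pi_T=\Pi^{\rm vote}+\Pi^{\rm stake}+\Pi^{\rm cover}+\Pi^{\rm draft}+\Pi^{\rm noise},
\end{equation}
where $\Pi^{\rm vote}$ is half the sum of all votes and
\[
\Pi^{\rm stake}:=\sum_{t,a}\1\{h_t(a)>0\}X_t(a),\quad
\Pi^{\rm cover}:=\sum_{t,a}d_t(a)\frac{D_t(a)}WX_t(a),\quad
\Pi^{\rm draft}:=q\sum_{t,a}d_t(a)z_t(a).
\]
The conditional mean of one round's surplus is $\tfrac12\sum_{\text{open audits}}\mu z_t(a)+q\sum_ae_t(a)z_t(a)$.
By \eqref{eq:moments}, the first four terms of \eqref{eq:split} together have the same conditional mean increment.
So $\Pi^{\rm noise}$ is a martingale. Its increments are at most $1/\kappa$ in absolute value, because $q\sum_ae_t(a)\le1$.

Below we use \eqref{eq:azuma} four times, with $\lambda=\Lambda$.
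The first use gives $|\Pi^{\rm noise}|\le\Lambda^3\sqrt{2\Lambda T}\le u/\Lambda$.
Proposition~\ref{prop:reference} gives $\Pi^{\rm vote}\ge-Cu/\Lambda$.

\emph{Stakes.}
Let $J$ be the sum of $(D(a)-U)_+$ over all entry steps and drafted arms.
Entries add at most $J$ to the total stake.
Truncation at zero in step 2 adds at most $1/2$ each time a test ends, and at most $KB$ tests are ever started.
Promotions remove at least $HM$.
By \eqref{eq:levy}, a levy $\ell=v+\Delta$ removes at least
\[
\sum_a\min\{h(a),v\}=F(0)-F(v)+Nv\ge N\ell-N\Delta-\gamma .
\]
The total stake starts at zero and stays nonnegative.
Since $B(N\Delta+\gamma)\le B\Delta/q=u/\Lambda$ and $KB\le u/\Lambda$,
\begin{equation}\label{eq:stake}
\Pi^{\rm stake}\ge NL+HM-J-2u/\Lambda .
\end{equation}

\emph{The cost of entry.}
Clipping to $[0,W]$ does not increase a square, so an update increases $D^2$ by at most $2DX+X^2$.
Let $\bar J$ be the sum of $D(a)^2/(2W)$ over all entry steps and drafted arms, and put $Q_t:=\sum_ad_t(a)X_t(a)^2$. Then
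\begin{equation}\label{eq:cover}
\Pi^{\rm cover}\ge\bar J-\frac1{2W}\sum_tQ_t .
\end{equation}
As $\E_U(D-U)_+=D^2/(2W)$, inequality \eqref{eq:azuma} gives $J-\bar J\le W\sqrt{2\Lambda KB}\le u/\Lambda$.

Also $0\le Q_t\le1/4$. Indeed, a recorded pull affects one arm, and a calibration round contributes at most $q^{-1}(q/2\kappa)^2\le1/4$.
By \eqref{eq:moments}, the limit on the draft, and \eqref{eq:azuma},
\[
\frac1{2W}\sum_tQ_t\le(\pi+\Lambda^{-16})\frac{KqT}{8W}\Bigl(1+\frac q\kappa\Bigr)+\frac{\sqrt{2\Lambda T}}{8W}\le\alpha u+\frac{Cu}\Lambda,
\]
where we used $KqT/W=\Lambda^{15}u$.
Hence $\Pi^{\rm cover}\ge J-\alpha u-Cu/\Lambda$.

\emph{The draft.}
Let $\chi_{k,a}$ indicate that $a$ is drafted in block $k$. For the analysis, keep drawing these variables after the search stops.
Let $Z_{k,a}$ be the gain of $a$ over its eligible rounds in block $k$.
Then $\Pi^{\rm draft}=q\sum_{k\le k_0}\sum_a\chi_{k,a}Z_{k,a}$, where $k_0$ is the last block in which the search runs.
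On the event of Proposition~\ref{prop:reference}(a)--(c), we have $|Z_{k,a}|\le47g_0$ and $\sum_{k\le k_0}Z_{k,a}\ge-39g_0$.

Within a block the reference changes only through votes, whose law depends only on its own state.
Given the earlier blocks, its evolution through block $k$ is therefore independent of that block's draft.
Reveal this evolution first, then the variables $\chi_{k,a}$ one at a time, then the rest of the block.
In this order the terms $(\chi_{k,a}-\pi)Z_{k,a}\1\{|Z_{k,a}|\le47g_0\}$ are martingale differences.
By \eqref{eq:azuma},
\[
\Pi^{\rm draft}\ge-39\pi qKg_0-47qg_0\sqrt{2\Lambda KB}\ge-Cu/\Lambda .
\]

Adding the five bounds in \eqref{eq:split} cancels $J$ and proves the inequality.
The total failure probability is at most $(K^2+K+8)e^{-\Lambda}\le2K^2e^{-\Lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:promotion}]
Let $(\chi_k,U_k)$ be the draft indicator and entry variable of $a^*$ in block $k$. Regard these pairs as drawn in advance, independently across blocks.
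Let $k^*$ be the first $k$ such that blocks $1,\dots,k$ are regular and $Y_k\ge H+quy$, with $k^*=\infty$ if there is none.
We must bound $\Pr[k^*<\sigma]$.

\emph{A decoupled run.}
Let the \emph{transcript} consist of the other arms' draft and entry variables, the levies, the outcomes of vote and calibration rounds, and the option chosen in each round.
In listing the options, do not distinguish recorded from phantom pulls of $a^*$, and list unrecorded pulls of $a^*$ as idle rounds.
The transcript determines the path of $a^*$.

Let $\Pr'$ be the law of a modified run in which $a^*$ is left out of $F$, out of both overflow counts, and out of the promotion step.
In this run, let $\sigma$ be the first block in which $h(a^*)\ge H$ after entry.
The run is feasible because the idle probability can absorb the mass $qe_t(a^*)\le3q$.

Under $\Pr'$, a recorded or phantom pull of $a^*$ has probability $q$ in every round, and no other transition of the transcript depends on the state of the test of $a^*$.
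So the transcript is independent of $(\chi_k,U_k)_k$.
It also determines which blocks are regular, and hence $k^*$.

\emph{Last crossings.}
Condition on a transcript with $k^*<\infty$.
Let $b_j$ be the minimum of the path in block $j$, including the block's starting point and excluding the levy at its end.
For a level $\zeta\in(0,quy)$, let $j(\zeta)$ be the last $j\le k^*$ with $b_j\le\zeta$. It exists because $b_1\le0$.
For $j=j(\zeta)$ we have $Y_j>\zeta$, since either $j=k^*$ or the next block starts above $\zeta$.
The path then stays above $\zeta$ through the end of block $k^*$.

The sets $S_j:=\{\zeta:j(\zeta)=j\}$ partition $(0,quy)$, and $S_j\subseteq[b_j,Y_j)$.
By regularity, $Y_j-b_j\le W$, and if $a^*$ is drafted in block $j$ it finishes the block with $D(a^*)=Y_j-b_j$.

Suppose $\chi_j=1$ and $\zeta:=b_j+U_j\in S_j$.
After entry the stake is at least $Y_j-\zeta$.
From then on it stays at least the height of the path minus $\zeta$, which is positive.
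At the end of block $k^*$ it exceeds $H$, so $\sigma\le k^*$.
These events are independent across $j$ and have probabilities $\pi|S_j|/W$.
Since $\pi qu/W=8\alpha$,
\[
{\Pr}'[k^*<\sigma\mid\text{transcript}]\le\prod_{j\le k^*}\Bigl(1-\frac{\pi|S_j|}W\Bigr)\le e^{-\pi quy/W}=e^{-8\alpha y}.
\]

\emph{Returning to the real run.}
Fix $k$, and consider the transcript and the pairs $(\chi_j,U_j)$ up to the entry step of block $k$.
Take a realization with $k^*=k<\sigma$ in the real run.
The search has not stopped and $a^*$ has not been promoted, so the same realization has $k^*=k<\sigma$ in the modified run.
Along it, the transition probabilities of the two runs differ only at the levies.

At a levy the two versions of $F$ differ by $(h(a^*)-v)_+\in[0,H]$.
The ratio of the two Gibbs probabilities is therefore at most $e^{\Lambda H/\gamma}$.
Over all blocks the likelihood ratio is at most
\[
\exp(B\Lambda H/\gamma)=\exp(\Lambda^{86}/K)\le e^{1/\Lambda}.
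\]
Summing over $k$ gives $\Pr[k^*<\sigma]\le e^{1/\Lambda}\,{\Pr}'[k^*<\sigma]$, which completes the proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:nature}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to use random loss sequences, because some fixed sequence does at least as well as the average.
All losses below are independent Bernoulli variables, and $\kl$ denotes binary relative entropy.

Let $P_0$ and $P_a$ be the laws of the learner's observed history under a null model and under a model that changes only arm $a$.
Suppose that, on average over $a$, events $E_a$ satisfy $P_0(E_a)\ge1-\rho\ge1/2$ and $\KL(P_0\|P_a)\le d$.
Write $p$ and $p'$ for the averages of $P_0(E_a)$ and $P_a(E_a)$.
Data processing and convexity give $d\ge\kl(p,p')$. The binary entropy of $p$ is at most $2\sqrt\rho$, so $\kl(p,p')\ge p\log(1/p')-2\sqrt\rho$. Thus
\begin{equation}\label{eq:change}
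p'\ge\exp\Bigl(-\frac{d+2\sqrt\rho}{1-\rho}\Bigr).
\end{equation}
By the chain rule, $\KL(P_0\|P_a)$ is the sum over $t$ of $P_0(A_t=a)$ times the relative entropy between the two laws of $c_t(a)$.

(a) Put $\eps=K^{-1/4}$ and $\theta=(x+2\eps)/((1-\eps)s)$.
In the null model all means are $1/2$. In model $a$, arm $a$ has mean $1/2-\theta$.
Let $E_a$ be the event that $a$ is played at most $\eps T$ times.
At most $1/\eps$ arms are played more often, so we may take $\rho=1/(\eps K)$ and
\[
d=\frac TK\,\kl(\tfrac12,\tfrac12-\theta)\le2s^2\theta^2(1+4\theta^2)\le2x^2+C/\Lambda .
\]
Then \eqref{eq:change} gives $p'\ge\exp(-2x^2-C/\Lambda)$.

In model $a$, the sum $\sum_t(c_t(A_t)-c_t(a)-\theta\1\{A_t\ne a\})$ is a martingale.
By \eqref{eq:azuma} it is at least $-\eps u$, except with probability $2e^{-\sqrt K/8}$.
On that event and $E_a$, we have $\Reg_T\ge\theta(1-\eps)T-\eps u>xu$.
Since $2x^2\le\Lambda$ and $K\ge\Lambda^{100}$, the exceptional probability is absorbed by enlarging $C$.

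(b) Fix $\eps\in(0,1)$ and keep the same null model.
In model $a$, arm $a$ has mean $1/2-\theta_t$ in round $t$, where $\theta_t=\frac12\sqrt{K/(T-t)}$ for $t\le(1-\eps)T$ and $\theta_t=0$ afterwards.
For $t\le(1-\eps)T$, apply \eqref{eq:change} to the history up to the choice of $A_t$, with $E_a=\{A_t\ne a\}$, $\rho=1/K$, and
\[
d=\frac1K\sum_{i<t}\kl(\tfrac12,\tfrac12-\theta_i)\le\frac{1+o(1)}2\log\frac T{T-t}.
\]
The average of $P_a(A_t\ne a)$ is at least $(1-o(1))\sqrt{(T-t)/T}$, uniformly in these $t$.
Each such round therefore contributes at least $(\tfrac12-o(1))\sqrt{K/T}$ to the average expected regret.
Sum over $t$, then let $\eps\downarrow0$.

(c) Take $\eps$, $\theta$ and $E_a$ as in (a), and average over $a\ge2$.
In the null model, arm $1$ has mean $1/2$ and the others have mean $1/2+\theta$. In model $a$, arm $a$ has mean $1/2-\theta$.
By hypothesis, arms other than $1$ are played at most $\alpha u/\theta$ times in expectation under the null.
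So we may take $\rho=1/(\eps(K-1))$ and
\[
d=\frac{\alpha u}{\theta(K-1)}\,\kl(\tfrac12+\theta,\tfrac12-\theta)=8\alpha x+o(1).
\]
In model $a$, every round with $A_t\ne a$ adds at least $\theta$ to the regret against $a$ in conditional mean.
The argument concludes as in (a).
\end{proof}

\subsection{Proofs from Section~\ref{sec:intro}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The tail.}
Apply \eqref{eq:freedman} to $\sum_t(X_t(a^*)-qz_t(a^*))$, once over the horizon with $v=qT$ and once in each block with $v=2qT/B$.
Except with probability $2(B+1)e^{-\Lambda}$, this martingale stays within $3\sqrt{\Lambda qT}\le qu/\Lambda$ and changes by at most $6\sqrt{2\Lambda qT/B}\le W/2$ over every interval within a block.

Assume this event and those of Propositions~\ref{prop:reference}(a)--(c) and~\ref{prop:ledger}.
Together they fail with probability at most $4K^2e^{-\Lambda}\le e^{-\Lambda/2}$.
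Assume also that the event of Proposition~\ref{prop:promotion} does not occur.
Write $G:=G_{a^*}([1,T])$, and note that $G\le8g_0$ by Proposition~\ref{prop:reference}(a).
By \eqref{eq:identity} and Proposition~\ref{prop:ledger}, it suffices to show
\begin{equation}\label{eq:goal}
G\le NL+HM+yu+Cu/\Lambda .
\end{equation}

If the initial audit of $a^*$ closes, then $G\le0$.
If $M\ge K\Lambda^{-6}$, then $HM\ge\Lambda^3u\ge8g_0\ge G$.
In both cases \eqref{eq:goal} holds.

Otherwise $a^*$ is always eligible and the search never stops.
By Proposition~\ref{prop:reference}(c), the path rises within a block by at most $20qg_0/\sqrt B+W/2\le W$, so every block is regular.
For $k=\min\{\sigma-1,B\}$ we therefore have $Y_k<H+quy$.
The gain of $a^*$ through block $k$ is then at most
\[
\frac{H+quy+L}q+\frac u\Lambda=\frac Lq+yu+\frac{2u}\Lambda .
\]
If $\sigma\le B$, block $\sigma$ adds at most $20g_0/\sqrt B\le u/\Lambda$.
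The rounds after it add at most $8u/\Lambda$, by Proposition~\ref{prop:reference}(a) for the audit opened at the promotion.
Thus $G\le L/q+yu+11u/\Lambda$.
Combining this with $G\le8g_0$,
\[
G\le(1-5\kappa)\Bigl(\frac Lq+yu+\frac{11u}\Lambda\Bigr)+5\kappa\cdot8g_0\le NL+yu+\frac{51u}\Lambda .
\]
This proves \eqref{eq:goal}, and hence \eqref{eq:tail}.

\emph{The mean.}
Since $T$ may be arbitrarily large, we also need a crude bound on the far tail.
Let $m=2^j$, and assume the event of Proposition~\ref{prop:reference}(d).
Then $G\le16m^2g_0$ and $|Z_{k,a}|\le55m^2g_0$, so $\Pi^{\rm draft}\ge-55qKBm^2g_0$.
On every path, the arguments for \eqref{eq:stake} and \eqref{eq:cover} give
\[
\Pi^{\rm stake}\ge-KB(W+\tfrac12),\qquad \Pi^{\rm cover}\ge-\frac T{8W},
\]
and $\Pi^{\rm vote}\ge-Cu/\Lambda$.
By \eqref{eq:azuma}, $|\Pi^{\rm noise}|\le\Lambda^3\sqrt{2m\Lambda T}$ except with probability $2e^{-m\Lambda}$.
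Together these give $\Reg_T\le C\Lambda^{48}m^2u\le Km^2u$. Therefore
\[
\Pr[\Reg_T>4^jKu]\le2K^2e^{-2^j\Lambda}\qquad(j\ge0).
\]
Integrate \eqref{eq:tail} over $y\in[0,K]$, and use this bound for $y\in[4^jK,4^{j+1}K]$:
\[
\frac{\E\,\Reg_T}u\le\alpha+\frac C\Lambda+\frac{e^{1/\Lambda}}{8\alpha}+Ke^{-\Lambda/2}+\sum_{j\ge0}2\cdot4^{j+1}K^3e^{-2^j\Lambda}.
\]
As $e^{-\Lambda}\le K^{-5}$, the last two terms are at most $C/\Lambda$. This proves \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The lower bound is Proposition~\ref{prop:lower}(a).
For the upper bound, let $C_1$ be the constant in \eqref{eq:tail}.
If $x<2C_1/\Lambda$, the trivial bound $\Val_{K,T}(x)\le1$ suffices.
Otherwise take $\alpha=x/2$ and $y=x/2-C_1/\Lambda$ to get
\[
\Val_{K,T}(x)\le\exp\bigl(-2x^2+(1+4C_1x)/\Lambda\bigr)+e^{-\Lambda/2}.
\]
For $x\le\sqrt\Lambda/3$ the last term is at most $e^{-2x^2}e^{-\Lambda/4}$, which gives the stated estimate.
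The claim at confidence $1-\delta$ follows by applying this estimate at fixed levels on either side of $\sqrt{\log(1/\delta)/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Combine Proposition~\ref{prop:lower}(b) with \eqref{eq:mean} at $\alpha=1/\sqrt8$.
\end{proof}

\end{document}
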